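# The Worst-Case Gain of Energy Accumulation in Delay Constrained Multiflow Networks with Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much energy accumulation can improve on ordinary multihop routing when many unicast flows interfere. We assume decode-and-forward relays, arbitrary static channel gains, interference treated as noise, and no peak power limit. Any number of nodes may send a message together, and a receiver may add up its signal-to-interference-plus-noise ratio (SINR) over the last $w$ slots. We prove that every such schedule can be replaced by a noncooperative half-duplex schedule with one path per flow. The energy grows by a factor of at most $(1+\epsilon)\ln w+O_\epsilon(1)$. For fixed $\epsilon$ and decoding threshold, the delivery time of each message grows by a factor of $O(\log 2w)$. Neither factor depends on the number of nodes, the number of flows, the deadline or the gains. Matching examples show that the worst-case gain is $(1+o(1))\ln w$ in energy and $\Theta(\log w)$ in delay as $w\to\infty$. The main tool is a theorem that rounds multipath SINR schedules to single paths with a loss independent of the size of the network.

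## I. Introduction

A relay that cannot decode a transmission still learns something from it. With energy accumulation (EA), the relay combines several weak copies of a packet, sent by different nodes or at different times, and decodes once their total strength is sufficient. This idea and its variant, mutual information accumulation, underlie a large literature on cooperative broadcast and routing [1]–[5]. Both require more coordination and storage than conventional forwarding, so it is important to know how much they can save.

We study this question for several flows that share a time-slotted channel and are subject to a delay constraint. Baghaie, Hochbaum and Krishnamachari [1] formulated the corresponding joint routing, scheduling and power control problem for memoryless receivers. They showed that it is hard in general, and that a single flow is served optimally by a simple path. We allow receivers a memory of $w$ slots. The case $w=1$ contains their model, and taking $w$ equal to the deadline gives the unlimited memory used in [2], [3].

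The earlier results on the gain that we know of concern a single message. Chen et al. [3] showed that, with unlimited memory, a shortest path can use an unbounded factor more energy than accumulative routing. Khabbazian and Gharouni Saffar [6] considered broadcast among $n$ nodes in the plane. They proved that the worst-case energy gain is constant for path loss exponents above two, and $\Theta(\log n)$ for exponent two. Neither setting has a deadline, so transmissions can be separated in time and interference plays no role. Under a deadline, the flows cannot be converted to paths one at a time. Replacing many weak transmissions by a strong one creates bursts of interference, while letting $r$ flows take turns multiplies the delay by $r$.

Our main contribution is a tight bound on the gain, for arbitrary static gains and unicast traffic, when interference is treated as noise and power is not capped. Suppose that a cooperative schedule with memory $w$ and decoding threshold $\theta$ uses energy $E$ and delivers message $k$ at time $T_k$. For every $\epsilon>0$, Theorem V.2 gives a single-path routing schedule with

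$$\text{energy}\le\big((1+\epsilon)\ln w+C_\epsilon\big)E,\qquad \text{delivery times}\le C_\epsilon\lceil 1/\theta\rceil\ln(2w)\,T_k ,$$

where $C_\epsilon$ depends only on $\epsilon$. The leading constant in the energy bound is optimal. For fixed $\theta$, so is the order of the delay bound, even with free-space path loss in three dimensions. To our knowledge, these are the first tight bounds on the gain of accumulation with interfering flows. For the memoryless problem of [1] with uncapped power, we show that paths are optimal for any number of flows.

The main difficulty is to avoid any dependence on the size of the network. Randomized rounding and scheduling in the SINR model, as in [7], [8], loses logarithmic factors through a union bound over all links. The local lemma does not remove this loss directly, because one transmitter may strongly disturb arbitrarily many receivers. We order the links so that the constraint imposed on each link involves only earlier links. The interference left over may be large at individual receivers, but it has small spectral norm and can be absorbed by power control.

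Section II defines the model, and Section III treats the memoryless case. Section IV proves the rounding theorem. Section V establishes the lower and upper bounds on the gain and extends the latter to mutual information accumulation. Section VI concludes.

## II. Problem Formulation

The network has $n$ nodes, static power gains $h_{uv}\ge0$ with $h_{vv}=0$, noise $N>0$ and decoding threshold $\theta>0$. There are $r$ flows. Flow $k$ carries one message from a source $s_k$ to a destination $d_k\ne s_k$. Slots have unit length, and $p^k_{ut}\ge0$ is the power with which node $u$ sends message $k$ in slot $t$. The noise plus interference and the SINR for message $k$ at node $v$ are

$$J^k_{vt}=N+\sum_{l\ne k}\sum_u h_{uv}\,p^l_{ut},\qquad \gamma^k_{vt}=\frac{\sum_u h_{uv}\,p^k_{ut}}{J^k_{vt}} .$$

A *cooperative schedule with memory $w$* and length $T$ consists of such powers, equal to zero outside slots $1,\dots,T$, and decoding times $\tau_k(v)\in\{0,\dots,T\}\cup\{\infty\}$. They must satisfy the following conditions.

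1. Only the source starts with the message: $\tau_k(v)=0$ if and only if $v=s_k$.
2. A node must decode before it transmits: $p^k_{ut}>0$ implies $\tau_k(u)<t$.
3. Every message is delivered: $T_k:=\tau_k(d_k)\le T$.
4. Whenever $0<\tau_k(v)<\infty$,
$$\sum_{\tau_k(v)-w<t\le\tau_k(v)}\gamma^k_{vt}\ \ge\ \theta. \tag{1}$$

The energy of the schedule is $E=\sum_{k,u,t}p^k_{ut}$.

We allow a cooperating node to send and receive several messages at once, which only strengthens our upper bound. The problem of [1], called MCUE there, has $w=1$ and an additional *node constraint*: in each slot a node may send one message or decode one message, but not both. We take the large constant in the integer program of [1] to be nonbinding, so that power is not capped.

A *routing schedule* uses no cooperation. Each message follows a simple path whose hops occupy increasing slots. The receiver of each hop attains SINR at least $\theta$ from that hop's transmitter alone, in that slot alone. No node belongs to two hops in the same slot.

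We write $u_a$ and $v_a$ for the transmitter and receiver of a hop $a$, and $\mathcal H_j=1+\frac12+\dots+\frac1j$.

## III. Special Case of $w=1$

We first show that joint transmission within a slot can always be eliminated. The argument is a standard one about basic solutions of linear programs. Related reasoning appears in work on power control and base station assignment [9].

**Lemma III.1.** *Consider a finite set of requests. Request $a$ has a receiver $v_a$ and a set $V_a$ of permitted transmitters. Let $\alpha_{ab}\ge0$, and suppose that nonnegative powers $(q_{au})_{u\in V_a}$ satisfy*

$$\sum_{u}h_{uv_a}q_{au}\ \ge\ \theta\Big(N+\sum_{b\ne a}\alpha_{ab}\sum_u h_{uv_a}q_{bu}\Big)\qquad\text{for all }a. \tag{2}$$

*Then (2) has a solution of no greater total power in which every request uses exactly one transmitter.*

*Proof.* Minimize the total power subject to (2) and nonnegativity. This linear program is feasible and bounded below, so it has a basic optimal solution. The number of positive variables in that solution is at most the number of requests. Since $N>0$, every request has at least one positive variable. Hence every request has exactly one. ∎

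**Theorem III.1.** *With uncapped power, every feasible MCUE schedule can be replaced by a routing schedule with the same delivery times and no greater energy, for any number of flows.*

*Proof.* Place a token for flow $k$ at $d_k$, and process the slots from last to first. In slot $t$, make a request for each flow $k$ whose token is at a node $v$ with $\tau_k(v)=t$. The receiver is $v$, and the permitted transmitters are the nodes $u$ with $p^k_{ut}>0$.

The original powers satisfy (2) with $\alpha_{ab}=1$. Use the hops supplied by Lemma III.1 in slot $t$, and move each of these tokens to its transmitter. Each move strictly decreases $\tau_k$, so every token traces a simple path back to its source. Every sending or decoding action in the new schedule also occurs in the old one, so the node constraint still holds. ∎

A three-flow example is given in [1] in which two relays must share a transmission. Theorem III.1 shows that any such example needs a binding power limit. Without one, a single relay can transmit, and the flow it disturbs can raise its own power.

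## IV. Rounding Results

In Section V we convert a cooperative schedule into $M$ paths per flow, whose interference is acceptable on average. Here we show how to choose one path for each flow. We need two probabilistic tools. The first is an existence form of the partial resampling theorem of Harris and Srinivasan [10], for which we give a short direct proof.

**Lemma IV.1.** *Let $(f_i)_{i\in I}$ be finitely many nonnegative random variables, each a function of a specified subset of a family of independent variables. Partition $I$ into groups. Call $i$ and $j$ neighbors if they are in the same group or their subsets intersect, so that each $i$ is its own neighbor. Suppose that for every $i$ the sum of $\mathbb E f_j$ over the neighbors $j$ of $i$ is at most $1/4$. Then, with positive probability, $\sum_{i\in G}f_i<1$ for every group $G$.*

*Proof.* For $I'\subseteq I$ define

$$Z(I')=\mathbb E\prod_G\Big(1-\sum_{j\in G\cap I'}f_j\Big)_+ ,$$

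where $x_+=\max\{x,0\}$. We prove by induction on $|I'|$ that $Z(I'\cup\{i\})\ge(1-2\mathbb Ef_i)Z(I')$ for $i\notin I'$.

Let $I''$ be $I'$ with the neighbors of $i$ removed. Adding $i$ lowers the factor of its group by at most $f_i$. The product of the other factors is at most the product defining $Z(I'')$, which is independent of $f_i$. Hence

$$Z(I'\cup\{i\})\ge Z(I')-\mathbb Ef_i\cdot Z(I'').$$

By induction, $Z(I')\ge Z(I'')\prod_{j\in I'\setminus I''}(1-2\mathbb Ef_j)\ge Z(I'')/2$. This proves the claim, and so $Z(I)>0$. ∎

The second tool is due to Schmidt, Siegel and Srinivasan [11].

**Lemma IV.2.** *If finitely many numbers in $[0,1]$ have sum at least a positive integer $R$, then their elementary symmetric polynomial of degree $R$ is at least $1$.*

*Proof.* By monotonicity, assume that the sum is exactly $R$. If one number is fractional, then two are. With their sum and all other numbers fixed, the polynomial is nondecreasing in their product. We can therefore move them apart until one reaches $0$ or $1$, without increasing the polynomial. Repeating this leaves $R$ ones and otherwise zeros, where the value is $1$. ∎

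Now consider a finite set $\mathcal A$ of hops, partitioned into paths, with $M$ paths for each flow. Every hop has a slot and a cost $q_a>0$. Each path has at most $H$ hops, all in different slots. A nonnegative matrix $W$ describes the interference, with $W_{ab}$ the effect of $b$ on $a$. We assume that $W_{ab}=0$ unless $a$ and $b$ are distinct hops in the same slot.

**Theorem IV.1.** *Suppose that $\sum_bW_{ab}\le LM$ for every $a$, where $L\ge1$, and let $m\ge2$ be an integer. Then there are a set $S\subseteq\mathcal A$ consisting of one path per flow, a coloring of $S$ with $O_m(L+\log(MH))$ colors, and multipliers $z_a\ge1$, such that*

$$z_a\ \ge\ 1+\sum_{b\in S\text{ of the same color as }a}W_{ab}z_b\qquad(a\in S), \tag{3}$$

$$\sum_{a\in S}q_az_a\ \le\ \Big(1-\frac1m\Big)^{-3}\frac1M\sum_{a\in\mathcal A}q_a. \tag{4}$$

The symmetrization in Step 1 below and the coloring by minimization in Step 3 are familiar from the paving of nonnegative matrices and the coloring of weighted digraphs [12], [13]. The new ingredient is the division of the interference into two parts, controlled in Step 2 and recombined in Step 4.

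*Proof.* **Step 1: Symmetrization.** The matrix $W/(mLM)$ has row sums at most $1/m$. Its Neumann series therefore gives weights $y_b\ge q_b$ with

$$y_b=q_b+\frac1{mLM}\sum_ay_aW_{ab},\qquad \sum_ay_a\le\Big(1-\frac1m\Big)^{-1}\sum_aq_a .$$

Put $c_{ab}=y_aW_{ab}+y_bW_{ba}$ and $D=(m+1)LM$. Then $c$ is symmetric and

$$\sum_bc_{ab}\le Dy_a. \tag{5}$$

Define the truncated weights

$$\hat c_{ab}=\min\{c_{ab},y_a,y_b\},\qquad \omega_{ab}=\hat c_{ab}/y_a\in[0,1].$$

Fix a total order $\prec$ on $\mathcal A$ such that $b\prec a$ implies $y_b\le y_a$.

**Step 2: Path selection.** Each flow independently picks a uniformly random path from among its $\lceil M/m\rceil$ paths of least $y$-weight. The $j$th lightest path has at most a $1/(M-j+1)$ fraction of the flow's total weight. Thus every outcome $S$ satisfies

$$\sum_{a\in S}y_a\le\Big(1-\frac1m\Big)^{-2}\frac1M\sum_{a\in\mathcal A}q_a. \tag{6}$$

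Let $\xi=m/M$. Two hops of one flow in the same slot are never both selected. Hence $\Pr[Y\subseteq S]\le\xi^{|Y|}$ for every set $Y$ of hops in one slot. Set

$$\lambda=D\xi=m(m+1)L,\qquad \delta=\frac1{16m^2D},$$

$$R=1+\big\lceil\max\{4e\lambda,\ \log_2(256m^3HD^3)\}\big\rceil,\qquad \eta=\frac{\lambda^{R-1}}{(R-1)!}.$$

Then $R=O_m(L+\log(MH))$. Also $\eta\le(e\lambda/(R-1))^{R-1}\le4^{-(R-1)}$, so

$$R\eta\le2^{-(R-1)}\le\frac1{256m^3HD^3}. \tag{7}$$

For a hop $b$ and a set $U\subseteq\mathcal A$, define

$$\ell_b(U)=\sum_{g\in U\cap S}\omega_{bg},\qquad Q_b(U)=\sum_{Y\subseteq U,\ |Y|=R}\mathbf 1[Y\subseteq S]\prod_{g\in Y}\omega_{bg}.$$

By Lemma IV.2, $\ell_b(U)\ge R$ implies $Q_b(U)\ge1$. Only hops in the slot of $b$ contribute, and $\sum_g\omega_{bg}\xi\le\lambda$ by (5). Consequently $\mathbb EQ_b(U)\le\lambda^R/R!\le\eta$. Similarly, the terms of $Q_b(U)$ whose set $Y$ contains a given hop $g$ have total expectation at most $\omega_{bg}\xi\eta$.

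Let $U_a=\{g:g\prec a\}$ and $U_{ba}=\{g:b\prec g\prec a\}$. For every $a\in\mathcal A$ define

$$F_a=Q_a(U_a)+\frac1\delta\sum_{b\prec a}\frac{c_{ab}}{y_a}\,Q_b(U_{ba}).$$

Expand $F_a$ into its terms, each a multiple of some $\mathbf 1[Y\subseteq S]$, and regard these terms as one group in Lemma IV.1. The independent variables are the choices of the flows. By (5),

$$\mathbb EF_a\le(1+D/\delta)\eta\le2D\eta/\delta .$$

A hop $g$ belongs to the set $Y$ of a term of $F_a$ only if $g\prec a$, in which case $y_a\ge y_g$. Summed over all groups, the terms containing $g$ therefore have total expectation at most

$$\xi\eta\Big(\sum_{a\succ g}\frac{c_{ag}}{y_a}+\frac1\delta\sum_{a\succ g}\sum_{b}\frac{c_{ab}}{y_a}\frac{c_{bg}}{y_b}\Big)\le\xi\eta\Big(\sum_a\frac{c_{ag}}{y_g}+\frac1\delta\sum_b\frac{c_{bg}}{y_g}\sum_a\frac{c_{ab}}{y_b}\Big)\le\frac{2\xi\eta D^2}\delta .$$

A term depends on at most $R$ flows, and a flow has at most $MH$ hops. By (7), the neighbors of any term have total expectation at most

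$$\frac{2D\eta}\delta+RMH\,\frac{2\xi\eta D^2}\delta\ \le\ 64m^3HD^3R\eta\ \le\ \frac14 .$$

Lemma IV.1 now gives an outcome $S$ with $F_a<1$ for all $a$. Fix this outcome.

**Step 3: Coloring.** Call a pair $b\prec a$ of hops in $S$ *exceptional* if $\ell_b(U_{ba})\ge R$, and *regular* otherwise. From $F_a<1$ we obtain, for every $a\in S$,

$$\ell_a(U_a)<R,\qquad \sum_{b\prec a:\ \{a,b\}\text{ exceptional}}c_{ab}\le\delta y_a. \tag{8}$$

For every $b\in S$ we also have

$$\sum_{a:\ \{a,b\}\text{ regular}}\hat c_{ab}\le(2R+1)y_b. \tag{9}$$

Indeed, the partners preceding $b$ contribute less than $Ry_b$ by (8). If $b$ has regular partners after it, let $a^*$ be the last one. The hops strictly between $b$ and $a^*$ contribute less than $Ry_b$ by regularity, and $a^*$ contributes at most $y_b$.

Color $S$ with $2m(2R+1)$ colors so as to minimize the total $\hat c$-weight of the monochromatic regular pairs. Recoloring one hop cannot decrease this weight. By (9), the monochromatic regular pairs containing any hop $b$ therefore have total $\hat c$-weight at most $y_b/(2m)$.

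Applying this bound at both ends of such a pair gives $\hat c_{ab}<\min\{y_a,y_b\}$, so the pair was not truncated. Thus

$$\sum_{a:\ \{a,b\}\text{ regular and monochromatic}}c_{ab}\le\frac{y_b}{2m}. \tag{10}$$

**Step 4: Power control.** For $a,b\in S$, let $B_{ab}=c_{ab}/y_a$ if $a$ and $b$ have the same color, and $B_{ab}=0$ otherwise. The matrix $B$ is self-adjoint for the inner product $\langle f,f'\rangle=\sum_{a\in S}y_af_af'_a$. Moreover, $|\langle f,Bf\rangle|$ is at most the sum of $2c_{ab}|f_af_b|$ over the monochromatic pairs.

For a regular pair, use $2|f_af_b|\le f_a^2+f_b^2$. For an exceptional pair $b\prec a$, use $2|f_af_b|\le\kappa f_a^2+f_b^2/\kappa$ with $\kappa=4mD$. Then (10), (8) and (5) give

$$|\langle f,Bf\rangle|\le\Big(\frac1{2m}+\kappa\delta+\frac D\kappa\Big)\langle f,f\rangle=\frac1m\langle f,f\rangle .$$

So $\|B\|\le1/m$, and $z=\sum_{j\ge0}B^j\mathbf 1$ satisfies $z=\mathbf 1+Bz\ge\mathbf 1$. Since $B_{ab}\ge W_{ab}$ within a color class, (3) follows. Finally,

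$$\sum_{a\in S}q_az_a\le\langle\mathbf 1,z\rangle\le\Big(1-\frac1m\Big)^{-1}\sum_{a\in S}y_a,$$

and (6) gives (4). ∎

Notice that (4) bounds the multipliers only on average. No bound on $\max_az_a$ in terms of $M$, $H$ and $L$ is possible, even with $H=L=1$ and as many as $M$ colors.

To see this, give every flow $M$ one-hop paths, one in each of $M$ slots, and create the flows in generations. For every way of choosing at most $M$ hops from earlier generations in each slot, add a flow whose hop $a$ in that slot has $W_{ab}=1$ for the chosen hops $b$ and $W_{ab}=0$ otherwise. Given a solution of (3), record for each slot and color the largest multiplier in the first $i$ generations, or zero if there is none. Some flow of the next generation has chosen all the maximizers, so its selected hop raises one record by at least $1$. After $i$ generations, $\max_az_a\ge i/M^2$. Thus the theorem cannot be proved by keeping the powers fixed, or within a bounded factor of their initial values.

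## V. Performance Bounds

### A. A Lower Bound on the Gain

The construction uses parallel chains of relays. Accumulation along a chain saves energy, as it can for a single flow [3]. A weak coupling between the chains turns this saving into a saving in delay.

**Theorem V.1.** *Let $\theta,N>0$, $T\ge w\ge1$ and $0<\rho<1$. There is a network with symmetric gains, and a cooperative schedule with memory $w$, length $T$ and energy $E$, such that every routing schedule needs*

$$\text{energy at least }(1-\rho)\Big(\mathcal H_w-\frac wT\Big)E\quad\text{and at least }\ \rho\Big(\mathcal H_w-\frac wT\Big)T\text{ slots}.$$

*Proof.* Let $x_0=0$ and $x_j=x_{j-1}+\mathcal H_{\min\{j,w\}}$ for $1\le j\le T$. Put

$$X=x_T=T\mathcal H_w-w+\mathcal H_w.$$

Each of the $r$ flows has its own chain of nodes $0,\dots,T$, with source $0$ and destination $T$. Distinct nodes $i,j$ of one chain have gain $1/|x_i-x_j|$. Nodes of different chains have gain $h_0=\rho/(\theta(r-1))$. We take $r$ large, and in particular $h_0\le1/X$.

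In slot $t$, node $t-1$ of every chain transmits with power $P=\theta N/(1-\rho)$. The noise plus interference at each receiver is $N+(r-1)h_0P=P/\theta$. Write $j'=\min\{j,w\}$. Since $x_j-x_{j-i}\le i\mathcal H_{j'}$, the SINR that node $j$ accumulates in the $j'$ slots ending at slot $j$ is

$$\theta\sum_{i=1}^{j'}\frac1{x_j-x_{j-i}}\ \ge\ \theta .$$

The schedule is therefore valid, with $E=rTP$.

Now consider any routing schedule. Give hop $a$ the length $\ell_a=\min\{1/h_{u_av_a},X\}$. Every route has length at least $X$, whether or not it leaves its chain. Let $\pi_a$ be the power of hop $a$, and let $\Pi$ be the total power in its slot. Simultaneous hops share no node, and all gains between distinct nodes are at least $h_0$. Hence

$$\pi_a\ \ge\ \theta\ell_a\big(N+h_0(\Pi-\pi_a)\big). \tag{11}$$

Keeping only the noise term shows that the total energy is at least $\theta NrX=(1-\rho)(X/T)E$.

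Inequality (11) also gives $\theta h_0\ell_a\Pi\le(1+\theta h_0X)\pi_a$. Summing over the hops of one slot, we get

$$\sum_{a\text{ in the slot}}\ell_a\le\frac{1+\theta h_0X}{\theta h_0}. \tag{12}$$

The total length of all hops is at least $rX$, so the schedule needs at least $\rho X/(1+\theta h_0X)$ slots. This tends to $\rho X$ as $r\to\infty$. Since $X>T\mathcal H_w-w$, both bounds hold for large $r$. ∎

The energy bound holds however much time routing is given, and the delay bound holds however much energy it is given. Up to constants, both also hold for geometric gains.

**Corollary V.1.** *For all $\theta,N>0$ and $T\ge w\ge1$, there is a network in $\mathbb R^3$ with $h_{uv}=\|u-v\|^{-2}$ for $u\ne v$, and a cooperative schedule with memory $w$, length $T$ and energy $E$, such that every routing schedule needs energy $\Omega(\mathcal H_wE)$ and $\Omega(\mathcal H_wT)$ slots. The implied constants are absolute.*

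*Proof.* Assouad [14] proved that $[0,1]$ with the metric $|x-x'|^{1/2}$ has a bi-Lipschitz embedding in $\mathbb R^3$. By scaling, there are an absolute constant $A\ge1$ and a map $\phi:[0,X]\to\mathbb R^3$ with $\phi(0)=0$ and

$$|x-x'|/A\le\|\phi(x)-\phi(x')\|^2\le|x-x'| .$$

Translate the chain $\phi(x_0),\dots,\phi(x_T)$ to each of the $r=\nu^3$ points of a $\nu\times\nu\times\nu$ grid with spacing $\Delta=\sqrt{208\,\theta\nu}$. For large $\nu$ we have $\Delta\ge4\sqrt X$. Nodes of two chains at $\ell_\infty$ grid distance $j\ge1$ are then at distance between $j\Delta/2$ and $2\nu\Delta$.

At most $26j^2$ chains are at grid distance $j$ from a given chain. With $P=2\theta N$, the interference in the schedule above is thus at most $104\nu P/\Delta^2=N$. The noise plus interference is at most $P/\theta$, and the schedule remains valid.

For large $\nu$, all gains between distinct nodes are at least $h_0:=(2\nu\Delta)^{-2}=1/(832\,\theta r)$, so (11) and (12) hold. Every route has length at least $X/A$. Routing therefore needs energy at least $XE/(2AT)$ and, for large $\nu$, at least $X/(1664A)$ slots. Finally, $X/T\ge\max\{1,\mathcal H_w-1\}\ge\mathcal H_w/2$. ∎

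### B. An Upper Bound on the Gain

Fix a cooperative schedule with memory $w$ and an integer $m\ge2$. Define

$$M=(m-1)w,\qquad K=\frac m{m-1}\ln\big(m(m+2)w\big),\qquad L=\frac m{m-1}(K+1).$$

Note that $LM=(K+1)mw$. We first extract $M$ paths per flow from a short stretch of the schedule. The paths may coincide, but hops on different paths are counted separately. Write $b\approx a$ when two hops have the same slot and belong to different flows.

**Lemma V.1.** *Let $0\le t'<t''\le t'+mw$ be integers, let $\Gamma=\{t\ge1:t'-w<t\le t''\}$, and let $E_\Gamma$ be the energy that the schedule spends in the slots $\Gamma$. For each flow $k$ in some set, let a target node $g_k$ with $t'<\tau_k(g_k)\le t''$ be given. Then each of these flows has $M$ paths ending at $g_k$, with the following properties.*

1. *Each path starts at a node $u$ with $\tau_k(u)\le t'$. Each of its hops $a$ has a slot $t\in\Gamma$ with $\tau_k(u_a)<t\le\tau_k(v_a)$.*
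2. *The hops have powers $q_a>0$ with $\sum_aq_a\le LM\,E_\Gamma$ and*
$$h_{u_av_a}q_a\ \ge\ \theta\Big(N+\frac1{LM}\sum_{b\approx a}h_{u_bv_a}q_b\Big). \tag{13}$$

*Proof.* For a flow $k$ and a node $v$ with $t'<\tau_k(v)\le t''$, define the *share* of slot $t$ to be $\min\{1,\gamma^k_{vt}/\theta\}$ if

$$\tau_k(v)-w<t\le\tau_k(v)\quad\text{and}\quad\gamma^k_{vt}\ge\frac\theta{mw},$$

and zero otherwise. The positive shares are at least $1/(mw)$ and belong to slots in $\Gamma$. By (1), they sum to at least $1-1/m$. At nodes with $\tau_k(v)\le t'$, all shares are defined to be zero.

Place $mw$ tokens at each target, and process the slots of $\Gamma$ from last to first. The *age* $\mu_j$ of token $j$ is the sum of the shares of its current node over the slots already processed. For each flow we track the potential $\Phi=\sum_je^{K\mu_j}$, summed over its tokens. Keeping the ages small is a weighted version of the cup game of Dietz and Sleator [15].

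*Choosing the tokens to move.* Consider one flow in slot $t$, and let $\sigma_j$ be the share of this slot at the node of token $j$. We claim that there is a set $Y$ of tokens with positive shares such that

$$\sum_{j\in Y}\frac1{\sigma_j}\le LM,\qquad \sum_{j\notin Y}e^{K(\mu_j+\sigma_j)}\le\Phi. \tag{14}$$

Minimize $\sum_j(1-\chi_j)e^{K(\mu_j+\sigma_j)}$ over $\chi_j\in[0,1]$, subject to $\chi_j=0$ when $\sigma_j=0$ and $\sum_{j:\sigma_j>0}\chi_j/\sigma_j\le Kmw$. The point $\chi_j=1-e^{-K\sigma_j}$ is feasible and has value $\Phi$. This is a fractional knapsack problem, so it has an optimal solution with at most one fractional coordinate. Rounding that coordinate up adds at most $mw$ to the constrained sum and does not increase the objective. This proves (14).

*Moving the tokens.* Make a request for each chosen token of each flow, with the token's node as receiver. For a token $j$ of flow $k$ at node $v$, permit the transmitters $u$ with $p^k_{ut}>0$, and set $q_{ju}=p^k_{ut}/\sigma_j$. Its received signal is $\gamma^k_{vt}J^k_{vt}/\sigma_j\ge\theta J^k_{vt}$.

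By (14), the requests of any flow $l$ together use power at most $LM\,p^l_{ut}$ at node $u$. Hence (2) holds with coefficients $1/(LM)$ between different flows and zero within a flow. Lemma III.1 gives each request a single transmitter and a power satisfying (13). The total power is at most $LM$ times the original energy of slot $t$. Record these hops, and move each chosen token to its transmitter.

*Counting the paths.* A moved token arrives at a node with $\tau_k<t$, so its new age is zero. By (14), $\Phi$ increases by at most $mw$ in each slot. Initially $\Phi=mw$, and $|\Gamma|\le(m+1)w$. At the end, therefore, $\Phi\le m(m+2)w^2$.

A token that ends at a node with $\tau_k>t'$ has age at least $1-1/m$, and so contributes at least $m(m+2)w$ to $\Phi$. There are at most $w$ such tokens in each flow. Keep the paths traced by $M=(m-1)w$ of the other tokens, and delete all remaining hops. Deleting hops preserves (13) and the bound on the total power. ∎

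We can now prove the main result.

**Theorem V.2.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. In the model of Section II, suppose that a cooperative schedule with memory $w$ uses energy $E$ and delivers message $k$ at time $T_k$. Then there is a routing schedule that uses energy at most*

$$\big((1+\epsilon)\ln w+C_\epsilon\big)E$$

*and delivers each message $k$ within $C_\epsilon\lceil1/\theta\rceil\ln(2w)\,T_k$ slots.*

*Proof.* Choose $m\ge2$ with $(1-1/m)^{-6}\le1+\epsilon$.

*Phases.* For an offset $j\in\{1,\dots,m\}$, let $t_0=0$ and $t_i=(j+(i-1)m)w$ for $i\ge1$. Phase $i$ uses the slots

$$\Gamma_i=\{t\ge1:t_{i-1}-w<t\le t_i\}.$$

The slots used twice are those in the intervals $(t_i-w,t_i]$ with $i\ge1$. For different offsets these sets of slots are disjoint. We can therefore choose the offset so that $\sum_iE_{\Gamma_i}\le(1+1/m)E$.

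*Routes.* Initially the target of flow $k$ is $d_k$. Process the phases in decreasing order, starting with the phase $i$ for which $t_{i-1}<T\le t_i$. On reaching phase $i$, every target has $\tau_k\le t_i$. Apply Lemma V.1, with $t'=t_{i-1}$ and $t''=t_i$, to the flows whose target has $\tau_k>t_{i-1}$. Define

$$W_{ab}=\frac{\theta h_{u_bv_a}q_b}{h_{u_av_a}q_a}\quad\text{if }b\approx a,\qquad W_{ab}=0\quad\text{otherwise}.$$

By (13), the row sums of $W$ are at most $LM$. Apply Theorem IV.1 with $H=(m+1)w$. It selects one path for each of these flows and uses $O_m(\log 2w)$ colors. The first node of the selected path becomes the new target.

After phase $1$, every target is a source. The selected pieces form a route from $s_k$ to $d_k$. This route is simple, because $\tau_k$ strictly increases along it.

*Powers.* Let hop $a$ use power $z_aq_a$. A *class* consists of the selected hops with a given phase, slot and color. Its hops belong to different flows. Multiplying (3) by $h_{u_av_a}q_a$, which is at least $\theta N$, gives

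$$h_{u_av_a}z_aq_a\ \ge\ \theta\Big(N+\sum_{b\ne a\text{ in the class of }a}h_{u_bv_a}z_bq_b\Big).$$

Each class therefore meets the SINR threshold. By (4) and Lemma V.1, the total energy is at most

$$\Big(1-\frac1m\Big)^{-3}L\Big(1+\frac1m\Big)E\ \le\ \Big(1-\frac1m\Big)^{-6}\Big(\ln w+\ln\big(m(m+2)\big)+1\Big)E .$$

This is the required energy bound.

*Node constraint.* Suppose that $d$ hops of a class share a transmitter and have powers $\pi_1,\dots,\pi_d$. Their SINR inequalities imply $\pi_i>\theta\sum_{l\ne i}\pi_l$. Summing gives $\theta(d-1)<1$, so $d\le\lceil1/\theta\rceil$. The same argument with received powers applies to hops that share a receiver.

Each node is thus in at most $2\lceil1/\theta\rceil$ hops of a class. Greedy edge coloring splits the class into at most $4\lceil1/\theta\rceil$ sets of node-disjoint hops. Splitting a class only reduces interference.

*Delay.* List the slots of $\Gamma_1,\Gamma_2,\dots$ in order. Replace each listed slot by $O_m(\lceil1/\theta\rceil\log2w)$ new slots, one for each of its node-disjoint sets. The hops of every route then occur in the correct order.

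If $t_{i-1}<T_k\le t_i$, the last hop of flow $k$ has a slot $t\le T_k$ in phase $i$. Its position in the list is $t+(i-1)w\le T_k+t_{i-1}\le2T_k$. The delay bound follows. ∎

Together, Theorems V.1 and V.2 show that the worst-case energy gain is $(1+o(1))\ln w$, and that for fixed $\theta$ the worst-case delay gain is $\Theta(\log w)$. For unlimited memory and deadline $T$, the same statements hold with $w=T$.

### C. Other Decoding Rules and Algorithms

**Corollary V.2.** *Let $\beta\ge1$, and suppose that the cooperative schedule satisfies (1) only with $\theta/\beta$ in place of $\theta$. Then Theorem V.2 holds with both bounds multiplied by $\beta$, and the routing schedule still meets threshold $\theta$.*

*Proof.* In Lemma V.1, define the shares using $\theta/\beta$ and set $q_{ju}=\beta p^k_{ut}/\sigma_j$. The lemma then holds with $\beta L$ in place of $L$. The proof of Theorem V.2 is otherwise unchanged. ∎

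With mutual information accumulation [4], a node decodes when $\sum_t\ln(1+\gamma^k_{vt})\ge\ln(1+\theta)$, the sum being over its last $w$ slots. Since $\ln(1+x)\le x$, Corollary V.2 applies with $\beta=\theta/\ln(1+\theta)$. The same holds if each transmitter contributes its own logarithmic term, as in [5]. For fixed $\theta$, these schemes therefore also gain at most $O(\log2w)$.

Theorem V.2 also transfers approximation guarantees from routing to cooperation. Any routing algorithm that approximates the minimum completion time within a factor $\varphi$ is, for fixed $\theta$, within $O(\varphi\log2w)$ of the best cooperative schedule. For example, Kesselheim [8] obtains $\varphi=O(\log^2n)$ in randomized polynomial time for polynomially many flows in the plane, with a fixed path loss exponent above two.

## VI. Conclusion

We determined the worst-case gain of energy accumulation over single-path routing for interfering unicast flows, assuming decode-and-forward relays, static gains, uncapped power and interference treated as noise. In the memoryless problem of [1] there is no gain. With a memory of $w$ slots, the gain is $(1+o(1))\ln w$ in energy and, for a fixed threshold, $\Theta(\log w)$ in delay. A single routing schedule meets the energy and delay bounds of Theorem V.2 together, whatever the size of the network and the number of flows.

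The bounds do not cover peak power limits, interference cancellation, coherent beamforming or multicast. We also leave open whether the multiflow gain is bounded by a constant in the plane when the path loss exponent exceeds two, as it is for the energy of a single broadcast [6].
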